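\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Locally Optimal Descent as Inexact Gradient Descent:\\
A Short Convergence Proof for GLyDER}
\author{Claude}
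\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for GLyDER, the learning-rate
scheduler of Yehudai et al., in smooth non-convex stochastic optimization. The
scheduler multiplies a mini-batch gradient by a ratio of two estimators. Their
difference is a sample variance, so the triangle inequality bounds the distance
between a GLyDER step and an exact gradient step. One tail bound for a batch mean
and a deterministic telescoping sum then give the result. The theorem as printed
omits a hypothesis used in its proof, namely that the gradient has not yet become
small, and we show that it is false without it. With this correction we obtain
the printed constants, and remove the noise term from the bound. When the
stepsize is clipped at zero, the same argument gives the optimal
$O(1/\epsilon^2)$ oracle complexity under bounded variance alone.
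\end{abstract}

\section{Introduction}

The learning rate that gives stochastic gradient descent its best worst-case
guarantee depends on the noise level and on the initial suboptimality
\citep{gl13}, and neither is usually known. \citet{y23} proposed GLyDER, which
instead estimates from fresh samples the stepsize that is best for the current
iteration. Their main theorem (Theorem~2.5 there) bounds its convergence rate on
smooth non-convex objectives.\footnote{All references to their paper are to the
arXiv version of November 2023. We make no claim about the later proceedings
text.}

The GLyDER stepsize is $\mu_t/(L\gamma_t)$, where $\mu_t$ and $\gamma_t$ are
quadratic statistics of a batch. The original proof, the only one we know of,
treats them separately. It combines five tail estimates based on the Hoeffding
and matrix Bernstein inequalities, bounds the ratio from both sides, and computes
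two conditional moments of the step. It then recovers the gradient norm through
Cauchy--Schwarz and a quadratic inequality.

In this paper we estimate the step itself. The difference $V_t=\gamma_t-\mu_t$ is
the sample variance divided by the batch size, and multiplying the batch mean by
$\max\{0,1-V_t/\gamma_t\}$ moves it by at most $\sqrt{V_t}$. Under bounded noise
$V_t$ is small deterministically. Hence, whenever the batch means are accurate,
GLyDER is gradient descent with a small error. This leads to the following
results.

\begin{itemize}
\item We prove the convergence theorem from two deterministic lemmas and
Hoeffding's inequality for vectors (Theorem~\ref{thm:main}). The proof needs no
concentration of quadratic statistics and no matrix inequality. It yields the
stated leading term $2LR/T$, where the original proof reaches $6LR/T$.

\item We show that the printed statement needs a correction
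(Proposition~\ref{prop:counter}), so what we prove is the corrected statement.
Theorem~\ref{thm:main} covers both corrections suggested by the original paper:
ending the run at the first $\epsilon$-stationary point, and clipping the
stepsize at zero.

\item With clipping, the same two lemmas give a bound in expectation without
bounded noise, Lipschitz continuity or any tail inequality
(Theorem~\ref{thm:variance}). We also give one short proof for the two idealized
stepsizes of the original paper (Theorem~\ref{thm:ideal}).
\end{itemize}

\subsection{Related work}

\paragraph{Variance adaptation and shrinkage.}
Stepsizes based on the signal-to-noise ratio appear in \citet{szl13}.
\citet{bh18} derive such factors by minimizing the expected distance to the true
gradient, which is the viewpoint we take. The factor $\max\{0,1-V_t/\gamma_t\}$
has the form of the positive-part version of the estimator of \citet{js61}.
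\citet{aa26} apply that estimator to stochastic gradients, shrinking towards the
momentum, and study its risk and asymptotic convergence under Gaussian noise. We
need only a pointwise bound, valid for every sample.

\paragraph{Inexact gradient methods.}
Treating a large-batch method as gradient descent with errors is standard. For
example, \citet{bcnw12} compare the sample variance with the squared batch
gradient in order to select the batch size. The one-step inequality behind our
Lemma~\ref{lem:descent} is the interpolation inequality for smooth functions of
\citet{thg17}, which we rederive. \citet{ds20} and \citet{akz22} used it to
improve the constant of exact gradient descent from $2$ to $4/3$. We use this
margin to absorb the errors.

\paragraph{Learning the stepsize.}
\citet{zco19} choose stepsizes by online learning on the descent-lemma bound, and
compare them with the best fixed stepsize in hindsight. Our proof of
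Theorem~\ref{thm:ideal} is their argument in a case where there is no regret.

\section{Convergence of GLyDER Based on Inexact Descent}\label{sec:main}

We first recall the original statement and explain the correction it needs. We
then give the two lemmas and the convergence theorem.

\paragraph{Problem formulation.}
Let $f:\reals^d\to\reals$ be $L$-smooth, and fix $\bx_0$ with
$f(\bx_0)-\inf f\le R$. An oracle call at $\bx$ returns $\nabla f(\bx)$ plus a
noise vector. Given the past, the noise vectors of an iteration are i.i.d., with
mean zero and expected squared norm at most $\sigma^2$, where $\sigma>0$. Write
$\nabla_t=\nabla f(\bx_t)$.

Fix a batch size $n\ge2$. At step $t=0,\dots,T-1$, GLyDER draws two batches
$\bg_t^1,\dots,\bg_t^n$ and $\bh_t^1,\dots,\bh_t^n$ at $\bx_t$. Denote their means
by $\bg_t=\nabla_t+\bzeta_t$ and $\bh_t=\nabla_t+\bxi_t$. The update
is\footnote{The original pseudocode prints the sum of the $\bg_t^i$. Its analysis
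uses their mean, as we do.}
\[
\mu_t=\frac1{n(n-1)}\sum_{i\ne j}\inner{\bh_t^i,\bh_t^j},\qquad
\gamma_t=\norm{\bh_t}^2,\qquad
\rho_t=\frac{\mu_t}{\gamma_t},\qquad
\bx_{t+1}=\bx_t-\frac{\rho_t}{L}\,\bg_t,
\]
with $\rho_t=0$ if $\gamma_t=0$. \emph{Clipped} GLyDER uses
$\rho_t^+=\max\{\rho_t,0\}$ in place of $\rho_t$, as \citet[Appendix~C]{y23} do in
practice. Let $\Hcal$ be the $\sigma$-field generated by the randomness of the
$\bh$-batches, so that $\E[\,\cdot\mid\Hcal]$ averages over the $\bg$-batches.
(If the noise depends on $\bx$, this randomness may mean either the noise vectors
or the underlying random seeds. Our proofs cover both readings.)

\subsection{The Original Statement and Its Missing Hypothesis}

Suppose that $f$ is $M$-Lipschitz, that the noise vectors have norm at most $G$,
and that $n\ge20\sigma^2/\epsilon$. Theorem~2.5 of \citet{y23} asserts that, for a
universal $c>0$,
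\begin{equation}\label{eq:printed}
\min_{1\le t\le T}\E\big[\norm{\nabla_t}^2\mid\Hcal\big]
\le\frac{2LR}T+\frac\sigma{\sqrt n}\sqrt{\frac{2LR}T}
\qquad\text{w.p.}>1-dT\exp\Big(-\frac{c\,\epsilon^2n}{\sigma^2M^2G^2}\Big).
\end{equation}
It deduces an oracle complexity of order $\log(dT)/\epsilon^3$. By the convention
at the start of its proof, the upper bounds $\sigma,M,G$ are taken to be at
least $1$.

That proof uses $\norm{\nabla_t}^2\ge\epsilon$ at every step, in the estimates that
produce the factors $18/21$ and $21/18$. This agrees with Section~2.2 of that
paper, where a run is regarded as finished at the time
\[
\tau=\min\{t\ge0:\norm{\nabla_t}^2\le\epsilon\}\qquad(\min\emptyset=\infty).
\]
However, \eqref{eq:printed} also averages over runs that continue past $\tau$.
There $\rho_t$ can be very negative, and one step can undo all earlier progress.

\begin{proposition}\label{prop:counter}
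For every $c>0$, statement \eqref{eq:printed} is false for unclipped GLyDER, even
if $\epsilon$ is added to the bound. It fails with $d=L=M=G=\sigma=1$, arbitrarily
small $\epsilon$, and i.i.d.\ noise.
\end{proposition}

The example is given in Appendix~\ref{app:counter} and is not used elsewhere.

\subsection{Bounding the Error of a GLyDER Step}

Our first lemma holds for arbitrary samples. It is stated in terms of
\[
V_t=\frac1{n(n-1)}\sum_{i=1}^n\norm{\bh_t^i-\bh_t}^2 .
\]

\begin{lemma}\label{lem:step}
We have $\mu_t=\gamma_t-V_t$ and
$\norm{\nabla_t-\rho_t^+\bg_t}\le\sqrt{V_t}+\max\{\norm{\bxi_t},\norm{\bzeta_t}\}$.
\end{lemma}

The denominator $\gamma_t$ does not appear in this bound, so we never need to
approximate the ratio. The second lemma says that gradient descent tolerates
such errors.

\begin{lemma}\label{lem:descent}
Suppose that $\bx_{t+1}=\bx_t-\frac1L(\nabla_t-\br_t)$ for arbitrary vectors
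$\br_t$. Then for every $k\ge0$,
\[
4\norm{\nabla_0}^2+5\sum_{t=1}^k\norm{\nabla_t}^2
\le 8LR+6\sum_{t=0}^{k-1}\norm{\br_t}^2 .
\]
\end{lemma}

Appendices~\ref{app:step} and~\ref{app:descent} contain the two proofs.

\subsection{The Convergence Theorem}

\begin{theorem}\label{thm:main}
Let $f$ be $L$-smooth and $M$-Lipschitz, let the noise vectors have norm at most
$G$, and let $\epsilon>0$. Consider the bounds
\begin{align*}
\text{\rm(a) for GLyDER:}\qquad&
\min_{1\le t\le T}\E\big[\norm{\nabla_t}^2\,\mathbf 1\{t<\tau\}\mid\Hcal\big]
\le\frac{2LR}T,\\
\text{\rm(b) for clipped GLyDER:}\qquad&
\min_{1\le t\le T}\E\big[\norm{\nabla_t}^2\mid\Hcal\big]
\le\max\Big\{\epsilon,\frac{2LR}T\Big\}.
\end{align*}
For each of them, the probability $p$ that it fails satisfies
\begin{equation}\label{eq:p}
p\le\frac{40\,T^2M^2}{\epsilon}\exp\Big(-\frac{\epsilon n}{98G^2}\Big).
\end{equation}
Moreover, if $n\ge20\sigma^2/\epsilon$, then
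$p<dT\exp\big(-\epsilon^2n/(784M^2G^2)\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part~(a) gives \eqref{eq:printed}, with
$c=1/784$ and without the noise term, once finished runs are no longer counted.
If the squared gradient norm stays above $\epsilon$, as the original proof
assumes, the indicator equals $1$. The time $\tau$ is used only in the analysis.
Part~(b) keeps the left-hand side of \eqref{eq:printed} unchanged.

\begin{corollary}\label{cor:complexity}
In the same setting let $\epsilon<\min\{2LR,M^2\}$, $T=\lceil2LR/\epsilon\rceil$
and $n\ge(98G^2/\epsilon)\log(80T^2M^2/\epsilon)$. With probability at least
$1/2$, GLyDER satisfies
$\E[\norm{\nabla_{\min\{\tau,T\}}}^2\mid\Hcal]\le1.1\epsilon$. With probability at
least $1/2$, clipped GLyDER satisfies
$\min_{1\le t\le T}\E[\norm{\nabla_t}^2\mid\Hcal]\le\epsilon$.
\end{corollary}

For larger $\epsilon$ the point $\bx_0$ is already $\epsilon$-stationary, and
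rescaling $\epsilon$ removes the factor $1.1$. With the smallest allowed $n$, the
number of oracle calls is
\[
2nT=O\Big(\frac{LR}{\epsilon}
+\frac{LRG^2}{\epsilon^2}\log\frac{TM^2}{\epsilon}\Big).
\]
This improves the original order $\log(dT)/\epsilon^3$ and does not depend on $d$.

\section{Bounded Variance and Idealized Stepsizes}\label{sec:ext}

In this section $f$ need not be Lipschitz and the noise need not be bounded.

\subsection{Clipped GLyDER in Expectation}

Taking expectations in the two lemmas gives a bound with no failure event.

\begin{theorem}\label{thm:variance}
For every $n\ge2$, clipped GLyDER satisfies
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla_t}^2\le\frac{8LR}{5T}+\frac{36\sigma^2}{5n}.
\]
This remains true if one batch serves both purposes, that is, if
$\bg_t^i=\bh_t^i$.
\end{theorem}

See Appendix~\ref{app:variance} for the proof. For $n\ge20\sigma^2/\epsilon$ and
$T\ge3LR/\epsilon$ the bound is below $\epsilon$. The cost is
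$O(LR/\epsilon+LR\sigma^2/\epsilon^2)$ oracle calls, which is the optimal order
under bounded variance \citep{a23}.

\subsection{The Idealized Stepsizes}

Theorems~2.3 and~2.4 of \citet{y23} concern two stepsizes that use the true
gradient. These bounds need no correction, and Appendix~\ref{app:ideal} proves
them together.

\begin{theorem}\label{thm:ideal}
Let $\bg_t$ be a single stochastic gradient at $\bx_t$ and let
$\bx_{t+1}=\bx_t-\lambda_t\bg_t/L$, where either
$\lambda_t=\inner{\nabla_t,\bg_t}/\norm{\bg_t}^2$ (zero if $\bg_t=0$) or
$\lambda_t=\norm{\nabla_t}^2/(\norm{\nabla_t}^2+\sigma^2)$. Then
\[
\min_{1\le t\le T}\E\norm{\nabla_t}^2\le\frac{2LR}T+\sigma\sqrt{\frac{2LR}T}.
\]
\end{theorem}

\section{Discussion and Future Work}

At the batch sizes for which its convergence theorem is informative, GLyDER is
gradient descent with a small error until it reaches an $\epsilon$-stationary
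point. This is why the proof is short. It also means that the theorem does not
separate GLyDER from large-batch SGD with the constant stepsize $1/L$. Such a
separation would require an analysis for small $n$, and would presumably involve
the exponential averaging used in the practical scheduler. Our results cover
neither that averaging nor the estimation of the smoothness parameter.

\appendix

\section{Proofs from Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

We drop the index $t$. Adding the identities
$n(n-1)\mu=n^2\gamma-\sum_i\norm{\bh^i}^2$ and
$n(n-1)V=\sum_i\norm{\bh^i}^2-n\gamma$ gives $\mu+V=\gamma$. Hence $q=1-\rho^+$
lies in $[0,1]$ and satisfies $\norm{q\bh}^2\le q\gamma\le V$. Now apply the
triangle inequality to
\[
\nabla-\rho^+\bg=q\nabla-(1-q)\bzeta=q\bh-\big(q\bxi+(1-q)\bzeta\big).
\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

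Smoothness gives $|2L(f(\bx+\bw/L)-f(\bx))-2\inner{\nabla f(\bx),\bw}|\le\norm{\bw}^2$
for all $\bx,\bw$. Equivalently,
\begin{equation}\label{eq:smooth}
\norm{\nabla f(\bx)}^2-\norm{\nabla f(\bx)-\bw}^2
\le2L\big(f(\bx+\bw/L)-f(\bx)\big)
\le\norm{\nabla f(\bx)+\bw}^2-\norm{\nabla f(\bx)}^2 .
\end{equation}
Put $\bv=(\nabla_{t+1}+\br_t)/2$ and
$\bz=\bx_t+(\bv-\nabla_t)/L=\bx_{t+1}+(\nabla_{t+1}-\bv)/L$. Use \eqref{eq:smooth}
at $\bx_t$ to bound $f(\bz)$ from above, and at $\bx_{t+1}$ to bound it from below.
Subtracting,
\[
2L\big(f(\bx_t)-f(\bx_{t+1})\big)
\ge\norm{\nabla_t}^2+\norm{\nabla_{t+1}}^2-2\norm{\bv}^2
\ge\norm{\nabla_t}^2+\tfrac14\norm{\nabla_{t+1}}^2-\tfrac32\norm{\br_t}^2,
\]
because $\norm{\nabla_{t+1}+\br_t}^2\le\frac32\norm{\nabla_{t+1}}^2+3\norm{\br_t}^2$.
Sum over $t<k$ and add $2L(f(\bx_k)-\inf f)\ge\norm{\nabla_k}^2$, which follows
from \eqref{eq:smooth} with $\bw=-\nabla_k$. Multiplying by $4$ gives the lemma.
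\qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:complexity}}
\label{app:main}

We use Hoeffding's inequality for vectors \citep[Theorem~3.5, with $D=1$]{p94}:
the mean of $n$ independent zero-mean vectors in $\reals^d$, each of norm at most
$G$, has norm at least $\theta>0$ with probability at most
$2\exp(-n\theta^2/(2G^2))$.

In case (a) let $k=\min\{T,\tau-1\}$ and $B=2LR/T$. We may assume $\tau>0$, since
otherwise there is nothing to prove. Then $\epsilon<\norm{\nabla_0}^2\le2LR$ by
Lemma~\ref{lem:descent} with no steps. In case (b) let $k=T$ and
$B=\max\{\epsilon,2LR/T\}$. In both cases $B\ge\epsilon/T$, and it suffices to
show that
\[
\E[X\mid\Hcal]\le B,\qquad\text{where }X=\frac1T\sum_{t=1}^k\norm{\nabla_t}^2 .
\]

\paragraph{The batches are accurate.}
Let $\Ecal$ be the event that $\norm{\bxi_t}$, $\norm{\bzeta_t}$ and $\sqrt{V_t}$
are at most $\sqrt\epsilon/7$ for all $t<T$. Then
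\[
\Pr(\Ecal^c)\le4T\exp\big(-\epsilon n/(98G^2)\big).
\]
This is trivial if $\epsilon n<98G^2$. Otherwise
$\sum_i\norm{\bh_t^i-\bh_t}^2\le\sum_i\norm{\bh_t^i-\nabla_t}^2\le nG^2$ gives
$V_t\le2G^2/n\le\epsilon/49$ always, and we apply Hoeffding's inequality,
conditionally on the past, to each of the $2T$ batch means.

\paragraph{Accurate batches give descent.}
Suppose that $\Ecal$ holds. For $t<\tau$ we have
$\sqrt{\gamma_t}\ge\norm{\nabla_t}-\norm{\bxi_t}>\sqrt{V_t}$, so $\rho_t=\rho_t^+$.
Thus in both cases every step $t<k$ has error $\br_t=\nabla_t-\rho_t^+\bg_t$, and
Lemma~\ref{lem:step} gives $\norm{\br_t}^2\le4\epsilon/49\le\epsilon/12$. By
Lemma~\ref{lem:descent},
\[
5X\le4B+\frac{k\epsilon}{2T}.
\]
The quantity $k\epsilon/T$ is at most $X$ in case (a), and at most $B$ in
case (b). Either way, $X\le0.9B$.

\paragraph{Averaging over the $\bg$-batches.}
Since $X\le M^2$ always, $\E[X\mid\Hcal]\le0.9B+M^2\Pr(\Ecal^c\mid\Hcal)$. This is
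at most $B$ whenever
\begin{equation}\label{eq:markov}
M^2\Pr(\Ecal^c\mid\Hcal)\le\frac{\epsilon}{10T}.
\end{equation}
By Markov's inequality, \eqref{eq:markov} fails with probability at most
$10TM^2\Pr(\Ecal^c)/\epsilon$. This proves \eqref{eq:p}.

\paragraph{The original form of the probability.}
Put $u=M^2/\epsilon$ and $\kappa=\epsilon^2n/(98M^2G^2)$, so that \eqref{eq:p}
reads $p\le40T^2ue^{-\kappa u}$. It follows that $p\le40T^2e^{-\kappa}$. Indeed,
$p=0$ if $u\le1$, the bound exceeds $1$ if $\kappa\le1$, and otherwise
$u\le e^{\kappa(u-1)}$. For $dT\ge2$ we get $p^8\le p<(dT)^8e^{-\kappa}$, which is
the last assertion of the theorem.\footnote{The degenerate case $d=T=1$ is the
only place where $n\ge20\sigma^2/\epsilon$ is used. Put $s=\sigma^2/n$,
$q=1-\rho_0^+$ and $W=\sqrt{V_0}+\norm{\bxi_0}$. Then $q\norm{\nabla_0}\le W$ and
$\E W^2\le2\E V_0+2\E\norm{\bxi_0}^2\le4s$. So $W^2\le7s<\epsilon$ with probability
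at least $3/7$. On this event $\rho_0=\rho_0^+$ in case (a), and in both cases
$\E[\norm{\br_0}^2\mid\Hcal]\le q^2\norm{\nabla_0}^2+s$. As $6q^2-4\le2q^2$,
Lemma~\ref{lem:descent} gives
$5\E[\norm{\nabla_1}^2\mid\Hcal]\le8LR+2W^2+6s\le8LR+\epsilon\le5B$. Hence
$p\le4/7$ and $p^8\le(4/7)^7\cdot40e^{-\kappa}<e^{-\kappa}$.} \qed

\paragraph{Proof of the corollary.}
For the given $n$, \eqref{eq:markov} holds with probability at least $1/2$. The
clipped case is part (b). In the unclipped case $\Ecal$ forces $\tau\le T$, since
otherwise $X>\epsilon\ge B$. Therefore
$\E[\norm{\nabla_{\min\{\tau,T\}}}^2\mid\Hcal]\le\epsilon+M^2\Pr(\Ecal^c\mid\Hcal)
\le1.1\epsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We construct two families of runs. In the first, the gradient stays large up to
time $m+1$. In the second, the iterate is thrown far away at step $m+1$.

Let $m\ge2$, $n=T=2^m$, $\eta=n^{-4}$ and $x_0=0$. Define $f:\reals\to\reals$ by
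\[
f'(x)=\begin{cases}
-1,&x\le0,\\
-1+\operatorname{dist}(x,\mathbb Z),&0\le x\le m,\\
\min\{1,\,-1+(1-\eta)(x-m)\},&x\ge m.
\end{cases}
\]
This function is $1$-smooth and $1$-Lipschitz. Its minimizer is
$m+1/(1-\eta)$, so we may take $R=m+2$. Each noise value is independently $+1$ or
$-1$ with probability $\beta=1/(8nm)$ each, and $0$ otherwise. Steps $0,\dots,m+1$
make at most $2nm$ calls for each of the two batch types. Any given set of at most
$2nm$ calls is noiseless with probability at least $1-4nm\beta=1/2$.

Consider the event that the $\bh$-noise vanishes in these steps, except for one
$+1$ and one $-1$ at step $m+1$. Its probability is at least
$n(n-1)\beta^2/2\ge1/(256m^2)$. Fix any $\bh$-noise in this event. Then $V_t=0$
for $t\le m$, so $\rho_t=1$ for $t\le m$ in both of the following cases.

\begin{itemize}
\item With probability at least $n\beta/2=1/(16m)$, the $\bg$-noise in these steps
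vanishes except for one $+1$ at step $0$. Then $x_t=t-2^{t-1}/n$ for
$1\le t\le m+1$, by induction, and $|f'(x_t)|\ge1/2$ for all these $t$.

\item With probability at least $1/2$, the $\bg$-noise in these steps vanishes.
Then $x_t=t$ for $t\le m+1$. At step $m+1$ both batch means equal $-\eta$ and
$V_{m+1}=2/(n(n-1))$, so
\[
x_{m+2}=m+1+\eta-V_{m+1}/\eta\le m+2-2n^2 .
\]
On the negative half-line $\bg_t\in[-2,0]$ and $\rho_t\le1$, so a step moves at
most $2$ to the right. Hence $x_t<0$ and $|f'(x_t)|=1$ for $m+2\le t\le T$.
\end{itemize}

Thus $\min_{1\le t\le T}\E[f'(x_t)^2\mid\Hcal]\ge1/(64m)$ with probability at
least $1/(256m^2)$. Take $\epsilon=1/(128m)$ and $m$ large. Then
$n\ge20/\epsilon$, and the bound in \eqref{eq:printed} is $O(m2^{-m})$, which is
less than $\epsilon$. The failure probability allowed there is
$2^m\exp(-c2^m/(128m)^2)$, which is less than $1/(256m^2)$. \qed

\section{Proofs from Section~\ref{sec:ext}}

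\subsection{Proof of Theorem~\ref{thm:variance}}\label{app:variance}

The sample variance is unbiased, so $\E V_t\le\sigma^2/n$. The same bound holds
for $\E\norm{\bxi_t}^2$ and $\E\norm{\bzeta_t}^2$. By Lemma~\ref{lem:step}, the
error $\br_t=\nabla_t-\rho_t^+\bg_t$ satisfies
\[
\E\norm{\br_t}^2\le2\,\E\big[V_t+\norm{\bxi_t}^2+\norm{\bzeta_t}^2\big]
\le6\sigma^2/n .
\]
Take expectations in Lemma~\ref{lem:descent} with $k=T$ and divide by $5T$.
Independence of the two batches was not used. \qed

\subsection{Proof of Theorem~\ref{thm:ideal}}\label{app:ideal}

Continue the iteration up to $\bx_{T+1}$. A step has length at most
$\max\{\norm{\nabla_t},\norm{\bg_t}\}/L$, so the iterates are square integrable.
By \eqref{eq:smooth},
\[
2L\big(f(\bx_t)-f(\bx_{t+1})\big)
\ge2\lambda_t\inner{\nabla_t,\bg_t}-\lambda_t^2\norm{\bg_t}^2 .
\]
The first rule maximizes the right-hand side. The second is determined by
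$\bx_t$, and maximizes the lower bound
$2\lambda_t\norm{\nabla_t}^2-\lambda_t^2(\norm{\nabla_t}^2+\sigma^2)$ on its
conditional expectation. So for either rule and every constant $\lambda$,
\[
2L\,\E[f(\bx_t)-f(\bx_{t+1})]
\ge2\lambda\,\E\norm{\nabla_t}^2-\lambda^2\big(\E\norm{\nabla_t}^2+\sigma^2\big).
\]
Taking $\lambda=0$ shows that $\E f(\bx_1)\le f(\bx_0)$. Now put $\Delta=2LR/T$,
$A=\frac1T\sum_{t=1}^T\E\norm{\nabla_t}^2$ and $\lambda=A/(A+\sigma^2)$. Averaging
over $t=1,\dots,T$ gives $A^2\le\Delta(A+\sigma^2)$. If $A>\Delta$, this implies
$(A-\Delta)^2\le A(A-\Delta)\le\sigma^2\Delta$. In all cases
$A\le\Delta+\sigma\sqrt\Delta$. \qed

\end{document}
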